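\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Inf}{\mathsf I}
\newcommand{\aML}{\alpha_{\mathrm{ML}}}
\DeclareMathOperator{\artanh}{artanh}

\title{Randomly Timed Syndrome Measurements Close the Gap Between Local and Optimal Estimation in QLDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

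\begin{abstract}
Repeated noisy syndrome measurements create temporal degeneracy, which traps standard message-passing decoders of quantum low-density parity-check (QLDPC) codes. We study what local decoders can achieve when each check is measured at independent Poisson times, once per round on average, while qubits flip in continuous time. Consider any parity-check matrix of bounded degrees, any noise rate and any fixed number of rounds. We prove that, on average over nodes, the outcomes within a bounded distance of a node determine its error or syndrome bit almost as accurately as the whole record does at any slightly higher flip rate. The distance is independent of the code and its blocklength. The proof rests on a conservation law that holds edge by edge in the Tanner graph. We deduce that linear-time decoding attains the exact maximum-likelihood sustainable threshold of this model in two cases. The first is constant-rate QLDPC codes with a linear-time single-shot decoder, such as quantum Tanner codes, when the measured checks are random products of a large constant number of generators. The second is random regular classical LDPC codes of fixed design rate and large check degree $d_c$. Their threshold is $\Omega(1/\log d_c)$, whereas under synchronous rounds every bounded-radius decoder fails above $O(\log d_c/d_c)$.
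\end{abstract}

\begin{IEEEkeywords}
QLDPC codes, message passing, temporal degeneracy, noisy syndrome measurements, threshold saturation, maximum-likelihood decoding.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{quantum} memory needs a decoder whose workload grows no faster than its syndrome record. For quantum low-density parity-check (QLDPC) codes, message passing is the natural candidate, since each node communicates with only a few neighbors. A basic question is how much of the performance of maximum-likelihood (ML) decoding such local computation must give up.

One obstacle is degeneracy. Belief propagation (BP) and min-sum decoding can fail to choose among equivalent errors~\cite{poulin}, and are usually assisted by post-processing or modified update rules~\cite{osd,relay}. Chytas, Raveendran and Vasi\'c~\cite{source} studied the \emph{temporal} degeneracy added by repeated noisy measurements~\cite{dennis}. For regular codes of girth larger than four, and under an isolation assumption, they showed that it defeats isotropic flooding decoders on errors of constant weight. They left open what can be gained from redundancy, confinement and other measurement protocols.

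Behind degeneracy lies a second obstacle, locality itself. Suppose that a node collects all outcomes in its neighborhood and computes its exact posterior, summing over every temporal codeword. No update rule or coloring of the same range estimates its bit better. On expanding graphs this estimate can still be poor at noise rates where ML decoding succeeds, as the classical gap between BP and ML thresholds shows~\cite{gallager,burshtein}.

We show that the gap between local and optimal estimation closes when the measurement times are randomized. In our model each check is measured at independent Poisson times, once per round on average, and each outcome is wrong with a fixed probability $q\in(0,1/2)$. For a fixed number $r$ of rounds, we prove the following.
\begin{enumerate}
\item For every Tanner graph of bounded degrees and every flip rate, the optimal estimate of the current syndrome is approximately a local function of the record, on average over checks (Theorem~\ref{thm:gap}). Local estimates of bounded-weight parities of the error, at any time, are also optimal on average, up to arbitrarily small margins in accuracy and flip rate (Theorem~\ref{thm:marginals} and Corollary~\ref{cor:map}). Girth, expansion and distance play no role.
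\item For constant-rate QLDPC codes with a linear-time single-shot decoder, the ML threshold is attained in linear time, provided that the measured checks are random products of a large constant number of generators (Theorem~\ref{thm:quantum}).
\item The same holds for random regular classical LDPC codes of large degree, measured through their own checks (Theorem~\ref{thm:classical}). Here random timing raises the flip rate that local decoders tolerate from $O(\log d_c/d_c)$ to $\Omega(1/\log d_c)$ (see Proposition~\ref{prop:sync}).
\end{enumerate}

The proof compares two quantities: the uncertainty of one more measurement, and the detectability of one more error. Restricting the record to a neighborhood increases the first and decreases the second. Both are integrals of the same function on the edges of the Tanner graph, so neither can change by much.

The closest earlier phenomenon is threshold saturation in spatially coupled codes~\cite{kru}. Our conservation law plays the part of the shift argument in~\cite{yedla,djm}, and its entropy derivatives are in the spirit of area theorems~\cite{area}. Those saturation results rely on density or state evolution for specially coupled ensembles. Here time supplies the coupling, the error-free initial state supplies the boundary, and the graph is arbitrary. El Alaoui and Montanari~\cite{amenable} proved that local estimation is optimal on amenable graphs given a little side information, and that this can fail on random regular graphs. Rebeschini and van Handel analyzed local filters under weak interactions~\cite{rvh1}, and used a continuous-time entropy argument to prove filter stability for translation-invariant lattice models~\cite{rvh2}. For QLDPC codes, efficient and local decoders have guarantees at sufficiently low noise~\cite{gu,mwlinear,universal}, and a BP threshold can be transferred to autonomous dynamics~\cite{midha}. To our knowledge, none of these guarantees has been shown to reach the ML threshold. Partial and asynchronous measurement schedules were studied in~\cite{berthusen,doriguello}.

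Three restrictions should be kept in mind. The blocklength tends to infinity before $r$ does, as in the usual sustainable threshold~\cite{brown}. The constants in the running times depend on $r$ and are far too large for practical use. Finally, optimality always refers to the randomly timed model, whose ML threshold may be lower than that of synchronous rounds.

Section~\ref{sec:pre} defines the model. Section~\ref{sec:law} establishes the conservation law and the optimality of local estimation. Section~\ref{sec:thresholds} derives the threshold results, and Section~\ref{sec:conclusions} concludes. Longer proofs are collected in the appendices.

\section{Preliminaries}
\label{sec:pre}
\subsection{Codes and Tanner graphs}
Consider a CSS code with matrices $\bH_X,\bH_Z$, length $n$ and $k$ logical qubits. We treat $X$ errors. Let $\cS=\operatorname{rowspace}(\bH_X)$, let $|\bff|$ be the Hamming weight, and let $|\bff|_{\cS}=\min_{\mathbf h\in\cS}|\bff\oplus\mathbf h|$. A classical code is the case $\cS=\{\mathbf 0\}$.

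The measured checks are the rows of a matrix $\bH\in\mathbb F_2^{m\times n}$. They lie in the rowspace of $\bH_Z$, and the usual choice is $\bH=\bH_Z$. The Tanner graph of $\bH$ has variable nodes $\cV$, check nodes $\cC$ and edges $\mathcal E$. Its neighborhoods satisfy $|\cM(v)|\le d_v$ and $|\cN(c)|\le d_c$. Logarithms are natural, $h$ is the binary entropy function, and $\Ent$ and $\Inf$ denote entropy and mutual information.

\subsection{Phenomenological noise with random measurement times}
\begin{defn}[Randomly timed model]
Fix a duration $r>0$, a flip rate $\alpha(t)>0$ and $q\in(0,1/2)$. The flips form a Poisson process $X$ on $\cV\times[0,r]$, whose intensity measure $\mu$ is $\alpha(t)\,dt$ on each qubit. The error $e_v(t)$ is the parity of the number of flips of $v$ up to time $t$. Each check $c$ is measured at the points of an independent Poisson process of rate one. A measurement at time $t$ returns
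\[
S_c(t)=(-1)^{(\bH\be(t))_c},
\]
negated independently with probability $q$. The \emph{record} $Y$ consists of all measurement times and outcomes.
\end{defn}

We write $b=1-2q$, and $Y_A$ for the record of the checks in $A\subseteq\cC$. The outcome of an additional measurement of $c$ at time $t$, with fresh noise, is denoted by $y_{c,t}$. It is not part of $Y$.

In a \emph{memory experiment} the rate $\alpha$ is constant, and the decoder receives $Y$ and the ideal final syndrome $\bH_Z\be(r)$. It succeeds if it returns an element of $\be(r)\oplus\cS$. The ML decoder returns the most probable coset.

\begin{defn}[Sustainable ML threshold]
For a family of codes and measured matrices, and fixed $q$, let $\aML$ be the supremum of the rates $\alpha\ge0$ such that, for every fixed $r$, the ML failure probability tends to zero as $n\to\infty$.
\end{defn}

We will often \emph{add flips}. An observer draws further Poisson flips, with known cumulative error $\be^+(t)$, and negates the affected outcomes. This produces a record at a higher flip rate for the error $\be\oplus\be^+$. An estimate of a parity of $\be\oplus\be^+$ is an equally good estimate of that parity of $\be$. Hence raising the rate never helps, and ML decoding succeeds for every $\alpha<\aML$.

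\subsection{Local estimators}
For $j\ge0$, let $A_j(c)$ be the set of checks within distance $2j$ of $c$, and $A_j(v)$ the set of checks within distance $2j+1$ of $v$. For every edge $(v,c)$,
\begin{equation}
A_j(c)\subseteq A_j(v)\subseteq A_{j+1}(c).
\label{eq:nested}
\end{equation}
For $\Lambda\subseteq\cV$, put $A_R(\Lambda)=\bigcup_{v\in\Lambda}A_R(v)$. The \emph{$R$-local estimate} of a parity of the errors on $\Lambda$ is its most probable value given $Y_{A_R(\Lambda)}$. The \emph{optimal estimate} conditions on all of $Y$.

For synchronous rounds, \cite[Lemma~5]{source} shows that the temporal kernel has generators that each toggle the cumulative error of one qubit in one round. We therefore regard the whole trajectory $e_v(\cdot)$ as a single variable. The posterior is proportional to a product of one prior per qubit and one likelihood per check. Its factor graph is the Tanner graph of $\bH$, with no temporal cycles. Where a neighborhood is a tree, the local estimate of $e_v(t)$ is exactly the output of sum-product message passing on trajectories.

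On a general graph, a node can collect its labeled neighborhood in $O(R)$ rounds of messages. It then runs the forward-backward algorithm on the joint state of the qubits involved, with one step per measurement. For fixed degrees, $R$, $r$ and $|\Lambda|$, this takes $O(1)$ expected operations on real numbers. Running times below are counted in this way.

\section{Optimality of Local Estimation}
\label{sec:law}
This section uses only the noisy record $Y$, and applies to any matrix $\bH$. We first describe how one inserted flip changes the record. We then derive the conservation law, and finally pass from single insertions to general marginals.

\subsection{Inserting flips}
Let $p_A(Y_A)>0$ be the probability of the outcomes in $Y_A$ given their times. For $z=(v,t)$, let $\tau_z$ negate every outcome of a check in $\cM(v)$ obtained after time $t$. These maps are commuting involutions. For $\xi=(z_1,\dots,z_j)$, define
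\[
\tau_\xi=\tau_{z_1}\cdots\tau_{z_j},\qquad
\rho_A(\xi)=\frac{p_A(\tau_\xi Y_A)}{p_A(Y_A)}.
\]
Let $X^{(j)}$ be the set of ordered $j$-tuples of distinct flips, and let $\Gamma=\int_0^r\alpha(t)\,dt$. Lemma~\ref{lem:insert} identifies $\rho_A$ as the posterior density of flips relative to the prior, and bounds it uniformly in $n$.

\begin{lemma}
\label{lem:insert}
For bounded measurable functions $F$ and $f$,
\begin{align}
\E[\rho_A(\xi)F(Y_A)]&=\E F(\tau_\xi Y_A),\label{eq:change}\\
\E\Big[\sum_{\xi\in X^{(j)}}f(\xi,Y_A)\Bigm|Y_A\Big]
&=\int f(\xi,Y_A)\rho_A(\xi)\,d\mu^j.\label{eq:density}
\end{align}
Moreover, for every $v\in\cV$,
\begin{equation}
\int_0^r\alpha(t)\,\|\rho_{\cC}(v,t)\|_2\,dt\le1+\Gamma+d_vr,
\label{eq:second}
\end{equation}
where $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:insert}.
\end{IEEEproof}

\subsection{A conservation law}
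Let $M_A(c,t;Y)=\E[S_c(t)\mid Y_A]$. Bayes' formula defines it for every record, and we omit the last argument when it is $Y$. Put $\eta(x)=h((1-bx)/2)$. The uncertainty of an additional measurement and the detectability of an additional flip are
\begin{align*}
U_A(c,t)&=\Ent(y_{c,t}\mid Y_A)=\E\,\eta(M_A(c,t)),\\
D_A(v,t)&=-\E\ln\rho_A(v,t).
\end{align*}
The latter is the relative entropy of the law of $Y_A$ with respect to that of $\tau_{(v,t)}Y_A$. By data processing, enlarging $A$ cannot increase $U_A$ or decrease $D_A$. For an edge $(v,c)$, define
\begin{equation}
\phi_A(v,c,t)=2b\,\E\big[S_c(t)\artanh\big(bM_A(c,t;\tau_{(v,t)}Y)\big)\big].
\label{eq:phi}
\end{equation}

Lemma~\ref{lem:law} is the central observation. Moving a measurement past a flip and moving a flip past a measurement are governed by the same function $\phi_A$.

\begin{lemma}
\label{lem:law}
For every $A\subseteq\cC$,
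\begin{equation}
U_A(c,t)=h(q)+\sum_{v\in\cN(c)}\int_0^t\alpha(u)\phi_A(v,c,u)\,du.
\label{eq:U}
\end{equation}
If $\cM(v)\subseteq A$, then
\begin{equation}
D_A(v,t)=\sum_{c\in\cM(v)}\int_t^r\phi_A(v,c,u)\,du.
\label{eq:D}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:law}.
\end{IEEEproof}

For constant $\alpha$, summing over the edges gives
\[
\sum_c\big(U_{\cC}(c,r)-h(q)\big)=\alpha\sum_vD_{\cC}(v,0).
\]
Because the identity holds edge by edge, it survives approximately when each node uses its own neighborhood. This controls the nonnegative losses
\begin{align*}
G_R(c)&=U_{A_R(c)}(c,r)-U_{\cC}(c,r),\\
g_R(v,t)&=D_{\cC}(v,t)-D_{A_R(v)}(v,t).
\end{align*}

\begin{theorem}
\label{thm:gap}
Let $\bH$ have column weights at most $d_v$, and let $\alpha(t)$ be positive, continuously differentiable and nondecreasing. For every $R\ge0$,
\begin{equation}
\sum_cG_R(c)+\sum_v\int_0^r\alpha'(t)g_R(v,t)\,dt\le n\varepsilon_R,
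\label{eq:gap}
\end{equation}
where
\[
\varepsilon_R=\frac{2b^2}{1-b^2}\cdot\frac{d_v(1+\Gamma+d_vr)}{\sqrt{R+1}}.
\]
In particular, for any such rate, including a constant one,
\begin{equation}
\frac1n\sum_c\E\big(M_{\cC}(c,r)-M_{A_R(c)}(c,r)\big)^2\le\frac{2\varepsilon_R}{b^2}.
\label{eq:filter}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Define
\[
\mathcal L_j=\sum_cG_j(c)+\sum_v\Big(\alpha(0)g_j(v,0)+\int_0^r\alpha'(t)g_j(v,t)\,dt\Big).
\]
Every term is nonnegative and nonincreasing in $j$. Integration by parts in~\eqref{eq:D} gives, for $A\supseteq\cM(v)$,
\[
\alpha(0)D_A(v,0)+\int_0^r\alpha'D_A\,dt=\sum_{c\in\cM(v)}\int_0^r\alpha\,\phi_A\,dt.
\]
Combine this with~\eqref{eq:U}. The terms containing $\phi_{\cC}$ cancel, leaving
\begin{equation}
\mathcal L_j=\sum_{(v,c)\in\mathcal E}\int_0^r\alpha(t)\big(\phi_{A_j(c)}-\phi_{A_j(v)}\big)(v,c,t)\,dt.
\label{eq:cancel}
\end{equation}

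Fix $(v,c)$ and $t$, and let $\zeta_j=M_{A_j(v)}(c,t)-M_{A_j(c)}(c,t)$. On $[-1,1]$, the function $\artanh(bx)$ has Lipschitz constant $b/(1-b^2)$. Hence~\eqref{eq:phi} and~\eqref{eq:change} give
\begin{align*}
|\phi_{A_j(c)}-\phi_{A_j(v)}|
&\le\frac{2b^2}{1-b^2}\,\E\big[\rho_{\cC}(v,t)|\zeta_j|\big]\\
&\le\frac{2b^2}{1-b^2}\,\|\rho_{\cC}(v,t)\|_2\,\|\zeta_j\|_2.
\end{align*}
By~\eqref{eq:nested}, the $\zeta_j$ are distinct increments of a martingale bounded by one. Thus $\sum_j\|\zeta_j\|_2^2\le1$, and $\sum_{j=0}^R\|\zeta_j\|_2\le\sqrt{R+1}$. Sum~\eqref{eq:cancel} over $0\le j\le R$, and use~\eqref{eq:second} and $|\mathcal E|\le nd_v$. We obtain
\[
(R+1)\mathcal L_R\le\sum_{j=0}^R\mathcal L_j\le(R+1)n\varepsilon_R,
\]
which proves~\eqref{eq:gap}. Finally, $\eta''\le-b^2$ and $M_A=\E[M_{\cC}\mid Y_A]$ imply $U_A-U_{\cC}\ge(b^2/2)\E(M_{\cC}-M_A)^2$. This gives~\eqref{eq:filter}.
\end{IEEEproof}

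\subsection{General marginals}
By a \emph{ramp} from $\alpha_0$ to $\alpha_1>\alpha_0>0$ we mean the rate that increases linearly between these values over the whole duration. A decoder can turn the constant rate $\alpha_0$ into a ramp by adding flips. On a ramp, Theorem~\ref{thm:gap} controls $g_R$ throughout the experiment. The next theorem shows that this suffices to control all parities of a few trajectories.

\begin{theorem}
\label{thm:marginals}
Let $\bH$ have column weights at most $d_v$, and consider a ramp from $\alpha_0$ to $\alpha_1$ on $[0,r]$. For every $R$ there are numbers $\omega_v\ge0$ satisfying
\begin{equation}
\frac1n\sum_v\omega_v\le\frac{\alpha_1r}{\alpha_1-\alpha_0}\,\varepsilon_R
\label{eq:omega}
\end{equation}
with the following property. Let $\Lambda\subseteq\cV$, let $\Omega\subseteq\Lambda\times[0,r]$ be measurable, and let $\chi=(-1)^{|X\cap\Omega|}$. Then, with $\lambda=|\Lambda|\alpha_1r$,
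\begin{equation}
\E\big|\E[\chi\mid Y]-\E[\chi\mid Y_{A_R(\Lambda)}]\big|
\le3e^{7\lambda}\Big(\sum_{v\in\Lambda}\omega_v\Big)^{1/2}.
\label{eq:marginal}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:marginals}.
\end{IEEEproof}

We call a binary matrix $\mathbf F$ with $n$ columns \emph{$\Delta$-sparse} if its row and column weights are at most $\Delta$. The choices $\mathbf F=\mathbf I$ and $\mathbf F=\bH_Z$ in the following corollary concern the error and its syndrome, respectively.

\begin{corollary}
\label{cor:map}
Let $\mathbf F$ be $\Delta$-sparse and $t\in[0,r]$. At constant rate $\alpha$, let $nP_R(\alpha)$ and $nP(\alpha)$ be the expected numbers of wrong entries in the $R$-local and optimal estimates of $\mathbf F\be(t)$. For $0<\alpha_0<\alpha_1$ and $R\ge1$,
\[
P(\alpha_0)\le P_R(\alpha_0)\le P(\alpha_1)+CR^{-1/4},
\]
where $C$ depends only on $d_v,\Delta,q,r,\alpha_0,\alpha_1$. Consequently, along any family with fixed $d_v,\Delta,q,r,t$,
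\[
\lim_{R\to\infty}\limsup_{n\to\infty}P_R(\alpha)=\limsup_{n\to\infty}P(\alpha)
\]
for all but countably many $\alpha$.
\end{corollary}
\begin{IEEEproof}
The most probable value of a sign $\chi$ given $Y_A$ is wrong with probability $(1-\E|\E[\chi\mid Y_A]|)/2$. Apply~\eqref{eq:marginal} to each nonzero row of $\mathbf F$. There are at most $\Delta n$ of them, and each qubit occurs in at most $\Delta$. By~\eqref{eq:omega} and the Cauchy--Schwarz inequality,
\begin{equation}
P_R(\mathrm{ramp})\le P(\mathrm{ramp})+CR^{-1/4}.
\label{eq:rampmap}
\end{equation}
Adding flips shows that $P_R(\alpha_0)\le P_R(\mathrm{ramp})$ and $P(\mathrm{ramp})\le P(\alpha_1)$. The last assertion holds at every continuity point of the nondecreasing function $\limsup_nP(\alpha)$.
\end{IEEEproof}

\section{Effect of Random Timing on Decoding Thresholds}
\label{sec:thresholds}
Optimal marginals do not by themselves specify a correction. We now give a condition under which they are accurate enough to do so at every rate below $\aML$. Throughout this section, the degree bounds $d_v,d_c\ge2$ are independent of $n$, and for a constant $L\ge2$,
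\begin{equation}
n/L\le m\le Ln,\qquad k\ge n/L.
\label{eq:L}
\end{equation}

\subsection{Syndrome barriers}
The condition is a strong form of confinement~\cite{quintavalle}. It asks that errors in one range of weights violate nearly half of the checks, or more.

\begin{defn}[Barrier]
A family has a $(\delta,\theta)$-barrier, with $\delta,\theta>0$, if for all large $n$ every $\bff$ with $\delta n\le|\bff|_{\cS}\le2\delta n$ satisfies
\[
\frac1m\sum_c(-1)^{(\bH\bff)_c}\le\theta.
\]
\end{defn}

Lemma~\ref{lem:overlap} shows that the syndrome stays partly predictable below the ML threshold. Proposition~\ref{prop:track} uses this to show that two samples from the posterior cannot drift apart across a barrier.

\begin{lemma}
\label{lem:overlap}
There is $\gamma=\gamma(L,q)>0$ such that every family satisfying~\eqref{eq:L} has the following property. Put
\[
\alpha_*=\max\{\aML,\ \gamma/\ln d_v\}.
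\]
For every $0<\alpha_1<\alpha_*$ and $r>0$ there is $T>r$ such that, at constant rate $\alpha_1$ on $[0,T]$,
\[
\frac1m\sum_c\E M_{\cC}(c,t)^2\ge\frac{\gamma}{\ln d_v}
\]
for all $t\le r$ and all large $n$. Moreover, $\aML<\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:overlap}.
\end{IEEEproof}

\begin{prop}
\label{prop:track}
Suppose that a family satisfies~\eqref{eq:L} and has a $(\delta,\theta)$-barrier with $\theta<\gamma/\ln d_v$. Let $\mathbf F$ be $\Delta$-sparse for a fixed $\Delta$, with $\cS\subseteq\ker\mathbf F$. Fix $0<\alpha<\alpha_*$, $r>0$ and $t\le r$. From $Y$ and $\bH\be(r)$, a randomized estimator of bounded radius and expected running time $O(n)$ finds $\mathbf F\be(t)$ up to $3\Delta\delta n$ wrong entries, with probability tending to one.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

\subsection{Good QLDPC codes}
We call a family of CSS codes \emph{single-shot} if there are constants $a>0$ and $\beta\ge1$ and a deterministic $O(n)$-time algorithm with the following property. Given $\bH_Z\bff\oplus\mathbf s$ with $|\bff|_{\cS}\le an$ and $|\mathbf s|\le an$, it returns $\hat{\bff}$ such that
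\begin{equation}
|\bff\oplus\hat{\bff}|_{\cS}\le\beta|\mathbf s|.
\label{eq:singleshot}
\end{equation}
Gu \emph{et al.}~\cite[Theorem~3.4]{gu} proved this for asymptotically good quantum Tanner codes~\cite{tanner}.

We measure $\bH=\mathbf G\bH_Z$, where $\mathbf G$ is the sum modulo two of $w$ independent uniformly random permutation matrices. The code and the number of checks are unchanged, and the check weights remain bounded. Random matrices are drawn once for each blocklength, and ``almost surely'' refers to this choice.

\begin{lemma}
\label{lem:products}
Consider a single-shot family in which all row and column weights of $\bH_Z$ lie between $1$ and $\Delta$. For every sufficiently large constant $w$, the matrices $\mathbf G\bH_Z$ almost surely have a $(w^{-1/2},w^{-1/5})$-barrier.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:products}.
\end{IEEEproof}

\begin{theorem}
\label{thm:quantum}
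Fix $q\in(0,1/2)$ and a family as in Lemma~\ref{lem:products} whose rate is bounded away from zero. For every sufficiently large constant $w$, the following holds almost surely for randomly timed measurements of $\mathbf G\bH_Z$. The threshold satisfies
\[
\gamma/\ln(w\Delta)\le\aML<\infty,
\]
where $\gamma>0$ is independent of $w$. For every $0<\alpha<\aML$ and every fixed $r$, a randomized decoder with expected running time $O(n)$ succeeds with probability tending to one.
\end{theorem}
\begin{IEEEproof}
Since $n/\Delta\le m\le\Delta n$, condition~\eqref{eq:L} holds with $L$ independent of $w$. Take $d_v=d_c=w\Delta$ and $\delta=w^{-1/2}$. For large $w$ we have $w^{-1/5}<\gamma/\ln(w\Delta)$ and $4\beta\Delta\delta\le a$. Thus Proposition~\ref{prop:track} applies with $\mathbf F=\bH_Z$.

Let $0<\alpha<\alpha_*$, and choose $0=t_0<\dots<t_J=r$ with $\alpha(t_i-t_{i-1})\le\delta/2$. Estimate $\bH_Z\be(t_i)$ for $0<i<J$ by Proposition~\ref{prop:track}, and use the ideal syndrome for $i=J$. With probability tending to one, each estimate has at most $3\Delta\delta n$ wrong entries and each interval contains at most $\delta n$ flips.

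Start from $\bff_0=\mathbf0$. At step $i$, add $\bH_Z\bff_{i-1}$ to the $i$-th syndrome estimate, run the single-shot decoder, and add its output to $\bff_{i-1}$ to obtain $\bff_i$. If $|\be(t_{i-1})\oplus\bff_{i-1}|_{\cS}\le3\beta\Delta\delta n$, then
\[
|\be(t_i)\oplus\bff_{i-1}|_{\cS}\le(3\beta\Delta+1)\delta n\le an.
\]
Hence~\eqref{eq:singleshot} restores the bound $3\beta\Delta\delta n$ at step $i$. The last syndrome is exact, so $\be(r)\oplus\bff_J\in\cS$.

The number of steps is independent of $n$, which gives the running time. The decoder succeeds for all $\alpha<\alpha_*$ and all $r$. Therefore $\aML=\alpha_*$, and Lemma~\ref{lem:overlap} gives the stated bounds.
\end{IEEEproof}

\subsection{Regular codes without spatial degeneracy}
Classical codes have temporal degeneracy but no spatial degeneracy. For random regular codes of large degree, the original checks already provide a barrier. We use Gallager's ensemble~\cite{gallager}, in which $\bH=\bH_Z$ has $d_v$ independent layers. Each layer is a uniformly random partition of the variables into checks of size $d_c$.

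\begin{lemma}
\label{lem:gallager}
Fix $L\ge2$, let $d_c$ be sufficiently large, and let $d_c/L\le d_v\le(1-1/L)d_c$. Put $\delta=(\ln\ln d_c)/d_c$. Almost surely, the ensemble has a $(\delta,2/\ln^2d_c)$-barrier, and for all large $n$ bit flipping recovers every error of weight at most $3\delta n$ from its syndrome in time $O(n)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gallager}.
\end{IEEEproof}

\begin{theorem}
\label{thm:classical}
Fix $q\in(0,1/2)$ and $L\ge2$. For all sufficiently large $d_c$ and $d_c/L\le d_v\le(1-1/L)d_c$, Gallager's ensemble under randomly timed measurements almost surely satisfies $\gamma/\ln d_v\le\aML<\infty$. For every $0<\alpha<\aML$ and every fixed $r$, local estimation followed by bit flipping recovers $\be(r)$ with probability tending to one, in expected time $O(n)$.
\end{theorem}
\begin{IEEEproof}
Condition~\eqref{eq:L} holds, and $2/\ln^2d_c<\gamma/\ln d_v$ for large $d_c$. For $\alpha<\alpha_*$, apply Proposition~\ref{prop:track} with $\mathbf F=\mathbf I$ and $t=r$. The residual error has weight at most $3\delta n$ with probability tending to one. The ideal round gives its syndrome, and Lemma~\ref{lem:gallager} removes it. As before, this also shows that $\aML=\alpha_*$.
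\end{IEEEproof}

One might suspect that the thresholds agree only because random timing brings ML decoding down to the old level of local decoding. The following standard bound, in the style of~\cite{burshtein}, excludes this.

\begin{prop}
\label{prop:sync}
Consider a $(d_v,d_c)$-regular matrix measured in synchronous rounds, with independent flips of probability $p$ per round. Suppose that $p(1-p)(d_c-1)\ge\ln(2d_v)$. If the checks in $A_R(v)$ and their neighbors form a tree, then every estimate of the final error on $v$ from the outcomes of these checks is wrong with probability at least $p(1-p)/4$. This holds for every $R$, even with perfect measurements.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:sync}.
\end{IEEEproof}

For fixed $R$, the expected fraction of neighborhoods in Gallager's ensemble that are not trees tends to zero. A flip rate $\alpha$ corresponds to $p=(1-e^{-2\alpha})/2$. Thus bounded-radius decoders of synchronous rounds leave a fixed fraction of a round's errors uncorrected once $\alpha$ exceeds $O(\log d_c/d_c)$. With random timing and the same expected number of measurements, the bounded-radius stages of Theorem~\ref{thm:classical} leave at most $n/d_c^2$ errors at every rate below $\gamma/\ln d_v$ (Appendix~\ref{app:gallager}).

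\section{Conclusions}
\label{sec:conclusions}
When checks are measured at Poisson times over a fixed duration, locality costs arbitrarily little in the estimation of error and syndrome marginals, on every Tanner graph of bounded degrees. Temporal degeneracy is handled by summing over trajectories, and the conservation law removes the remaining gap. For the two constant-rate constructions of Section~\ref{sec:thresholds}, this gives linear-time decoding up to the exact sustainable ML threshold.

We have not proved that the ML threshold can be attained efficiently with the original low-weight checks of a QLDPC code. That question remains open here, as do durations growing polynomially with $n$ and circuit-level noise, in which heavier checks are less reliable. It would also be useful to find compact approximations of the trajectory messages.

\appendices
\section{Proofs for Section~\ref{sec:law}}
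We use the Mecke equation~\cite[Chapter~4]{last}. For a Poisson process $X$ with finite intensity measure $\mu$ and an integrable or nonnegative function $f$, it states that
\[
\E\sum_{\xi\in X^{(j)}}f(\xi,X)=\int\E f(\xi,X\cup\xi)\,d\mu^j(\xi).
\]
Coincidences of event times have probability zero and are ignored.

\subsection{Proof of Lemma~\ref{lem:insert}}
\label{app:insert}
Given the measurement times, $\tau_\xi$ is an involution of the finite set of outcome strings. Hence $\sum_yp_A(\tau_\xi y)F(y)=\sum_yp_A(y)F(\tau_\xi y)$, which proves~\eqref{eq:change}.

Adding $\xi$ to $X$, with measurement times and noise held fixed, changes $Y$ to $\tau_\xi Y$. The Mecke equation and~\eqref{eq:change} give
\begin{multline*}
\E\Big[F(Y_A)\sum_{\xi\in X^{(j)}}f(\xi,Y_A)\Big]\\
=\int\E\big[F(Y_A)f(\xi,Y_A)\rho_A(\xi)\big]\,d\mu^j.
\end{multline*}
Since $F$ is arbitrary, \eqref{eq:density} follows.

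The measurement times of the checks in $\cM(v)$ cut $[0,r]$ into intervals $I$, whose expected number is at most $1+d_vr$. Let $N_I$ count the flips of $v$ in $I$, and let $\mu_I=\int_I\alpha\,dt$. On $I$, the ratio $\rho_{\cC}(v,t)$ has a constant value $\rho_I$. Equation~\eqref{eq:density} gives $\mu_I\rho_I=\E[N_I\mid Y]$. Given only the times, $N_I$ is Poisson with mean $\mu_I$. By Jensen's inequality,
\begin{align*}
\int_0^r\alpha\,\E\rho_{\cC}(v,t)^2\,dt
&\le\E\sum_I\frac{N_I^2}{\mu_I}=\E\sum_I(1+\mu_I)\\
&\le1+d_vr+\Gamma.
\end{align*}
The Cauchy--Schwarz inequality now yields~\eqref{eq:second}. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:law}}
\label{app:law}
Conditioning on $Y_A$ in~\eqref{eq:phi} gives, with $z=(v,u)$,
\begin{multline}
\phi_A(v,c,u)=2b\,\E\big[M_A(c,u;Y)\\
\times\artanh\big(bM_A(c,u;\tau_zY)\big)\big].
\label{eq:phi2}
\end{multline}

\emph{Proof of~\eqref{eq:U}.} Fix a record $y$ on $A$, and let $p_A(y\mid X)$ be its likelihood. Then $p_A(y\mid X\cup z)=p_A(\tau_zy\mid X)$, and
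\[
p_A(y)M_A(c,t;y)=\E_X[S_c(t)\,p_A(y\mid X)].
\]
Each flip of a neighbor of $c$ reverses $S_c$, so
\[
S_c(t)=1-2\sum_{\substack{(v,u)\in X\\v\in\cN(c),\ u\le t}}S_c(u-).
\]
Substitute this, apply the Mecke equation, and divide by $p_A(y)$. We obtain
\begin{multline*}
M_A(c,t;Y)=1-2\sum_{v\in\cN(c)}\int_0^t\alpha(u)\rho_A(v,u)\\
\times M_A(c,u;\tau_{(v,u)}Y)\,du.
\end{multline*}
Thus $M_A$ is absolutely continuous in $t$. Since $\eta(1)=h(q)$ and $\eta'(x)=-b\artanh(bx)$, the chain rule gives~\eqref{eq:U} with $\phi_A$ replaced by
\[
2b\,\E\big[\rho_A(z)M_A(c,u;\tau_zY)\artanh\big(bM_A(c,u;Y)\big)\big].
\]
Expectation and integration may be exchanged because $\eta'$ is bounded and $\E\rho_A(z)=1$. By~\eqref{eq:change}, the last expression equals~\eqref{eq:phi2}.

\emph{Proof of~\eqref{eq:D}.} Since $\tau_{(v,r)}$ is the identity,
\[
D_A(v,t)=\E\big[\ln p_A(\tau_{(v,r)}Y_A)-\ln p_A(\tau_{(v,t)}Y_A)\big].
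\]
The function $u\mapsto\ln p_A(\tau_{(v,u)}Y_A)$ is piecewise constant. It jumps only when a check $c\in\cM(v)$ is measured. Consider such a measurement, with time $u$ and outcome $y\in\{\pm1\}$, and let $Y'$ be the rest of the record. Put $M=M_A(c,u;\tau_{(v,u)}Y')$. The probabilities just after and just before the jump are
\[
p_A(\tau_{(v,u)}Y'_A)\frac{1+byM}2
\quad\text{and}\quad
p_A(\tau_{(v,u)}Y'_A)\frac{1-byM}2.
\]
The jump is therefore $2y\artanh(bM)$, which is bounded.

Apply the Mecke equation to the unit-rate process of measurements of $c$, marked by their noise. In the resulting integral over $u\in(t,r]$, the pair $(Y',y)$ has the law of $(Y,y_{c,u})$. Since $\E[y_{c,u}\mid Y_A]=bM_A(c,u)$, the expected jump is~\eqref{eq:phi2}. Summing over $c$ proves~\eqref{eq:D}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:marginals}}
\label{app:marginals}
Set $\omega_v=\int_0^r\alpha(t)g_R(v,t)\,dt$. Since $\alpha'=(\alpha_1-\alpha_0)/r$, Theorem~\ref{thm:gap} gives~\eqref{eq:omega}.

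Let $A=A_R(\Lambda)$, and let $K(Y_A)$ be the conditional law of $Y_{\cC\setminus A}$ given $Y_A$. For $z\in\Omega$, the map $\tau_z$ acts only on $Y_A$. Define
\[
F_z(Y_A)=\|K(Y_A)-K(\tau_zY_A)\|_1.
\]
By the chain rule, $D_{\cC}(z)-D_A(z)$ is the expected relative entropy between these two conditional laws. Pinsker's inequality and monotonicity in $A$ give
\begin{equation}
\E F_z^2\le2\big(D_{\cC}(z)-D_A(z)\big)\le2g_R(z).
\label{eq:pinsker}
\end{equation}

For $\xi=(z_1,\dots,z_j)\in\Omega^j$, the ratio $\rho_{\cC}(\xi)/\rho_A(\xi)$ is the density of $K(\tau_\xi Y_A)$ with respect to $K(Y_A)$. By~\eqref{eq:change} and the triangle inequality,
\begin{align}
\E|\rho_{\cC}(\xi)-\rho_A(\xi)|
&=\E\|K(Y_A)-K(\tau_\xi Y_A)\|_1\nonumber\\
&\le\sum_{i=0}^{j-1}\E F_{z_{i+1}}(\tau_{z_1}\cdots\tau_{z_i}Y_A).
\label{eq:triangle}
\end{align}
Let $N=|X\cap\Omega|$, a Poisson variable with mean at most $\lambda$, and write $(N)_i=N(N-1)\cdots(N-i+1)$. By~\eqref{eq:change} and~\eqref{eq:density}, the integral over $\Omega^j$ of the $i$-th term of~\eqref{eq:triangle} is at most
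\[
\lambda^{j-i-1}\int_\Omega\E\big[(N)_iF_z(Y_A)\big]\,d\mu(z).
\]

The binomial theorem gives $\chi=\sum_j(-2)^j(N)_j/j!$, and the sum of the absolute values is the integrable variable $3^N$. Hence
\[
\E[\chi\mid Y_A]=\sum_{j\ge0}\frac{(-2)^j}{j!}\int_{\Omega^j}\rho_A(\xi)\,d\mu^j,
\]
and likewise with $\cC$ in place of $A$. Subtract the two series and use $j!\ge i!\,(j-i-1)!$. The left side of~\eqref{eq:marginal} is then at most
\begin{align*}
2e^{2\lambda}\int_\Omega\E[3^NF_z]\,d\mu
&\le2e^{6\lambda}\int_\Omega\|F_z\|_2\,d\mu\\
&\le2e^{6\lambda}\Big(2\lambda\sum_{v\in\Lambda}\omega_v\Big)^{1/2}.
\end{align*}
Here we used $\E9^N\le e^{8\lambda}$ and~\eqref{eq:pinsker}. Finally, $2\sqrt{2\lambda}\le3e^\lambda$. \hfill\IEEEQED

\section{Proofs for Section~\ref{sec:thresholds}}
\subsection{Proof of Lemma~\ref{lem:overlap}}
\label{app:overlap}
The entropy of a record will mean the entropy of its outcomes given their times. Let $Z$ be a record taken at rate $\kappa$ on an interval $I$. Suppose that its times and noise are independent of the trajectory and of some side information $B$, jointly. The entropy of a string lies between the sum of the entropies of each entry given all the others and the sum of the individual entropies. The Mecke equation turns these bounds into
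\begin{multline}
\kappa\sum_c\int_I\Ent(y_{c,t}\mid Z,B)\,dt\le\Ent(Z\mid B)\\
\le\kappa\sum_c\int_I\Ent(y_{c,t}\mid B)\,dt.
\label{eq:sandwich}
\end{multline}
We also use $\ln2-h((1-x)/2)\le x^2\ln2$ for $|x|\le1$.

Write $Q(t)=m^{-1}\sum_c\E M_{\cC}(c,t)^2$ for the model of rate $\alpha_1$ on $[0,T]$. This function is nonincreasing. Indeed, revealing the flips before time $u$ can only increase $Q(t+u)$. It leaves a copy of the model on $[0,T-u]$, whose value at time $t$ is at most $Q(t)$. Let $\bar U$ be the average of $U_{\cC}(c,t)$ over $c$ and $t\in[0,T]$. Then
\begin{equation}
Q(r)\ge\frac1T\int_0^TQ\,dt-\frac rT\ge\ln2-\bar U-\frac rT.
\label{eq:Qr}
\end{equation}
We bound $\bar U$ in two ways.

\emph{Small rates.} By~\eqref{eq:sandwich}, $\Inf(X;Y)\ge mT(\bar U-h(q))$. Given the times, the record depends on $X$ only through the counts $N_I$ of Appendix~\ref{app:insert}. A nonnegative integer variable of mean $x$ has entropy at most that of the geometric law, hence at most $x(1+\ln(1+1/x))$. Apply concavity to the intervals of each qubit, and then to their number. For $T\ge1$ this gives
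\[
\Inf(X;Y)\le n\alpha_1T\Big(1+\ln\Big(1+\frac{d_v+1}{\alpha_1}\Big)\Big).
\]
There is therefore $\gamma_1=\gamma_1(L,q)>0$ such that
\begin{equation}
\ln2-\bar U\ge\frac{\ln2-h(q)}2\qquad\text{if }\alpha_1\le\frac{\gamma_1}{\ln d_v}.
\label{eq:small}
\end{equation}

\emph{Rates below $\aML$.} Suppose that $\alpha_1<\aML$, and choose $\kappa<1$ with $\alpha_1/\kappa<\aML$. Keep each measurement independently with probability $\kappa$, obtaining $Y^\kappa$. After rescaling time, this is the model with flip rate $\alpha_1/\kappa$. By Fano's inequality, the coset of $\be(T)$ has entropy $o(n)$ given $Y^\kappa$ and $\bH_Z\be(T)$.

Draw $\mathbf x(0)$ independently and uniformly from $\mathbb F_2^n$, and put $\mathbf x(t)=\mathbf x(0)\oplus\be(t)$. Let $Z$ be the record of $\mathbf x$ with the times and noise of $Y^\kappa$. Adding an element of $\ker\bH_Z$ to $\mathbf x(0)$ changes neither $Z$ nor $\bH_Z\mathbf x(T)$. Given these two, the coset of $\mathbf x(T)$ is thus uniform on $2^k$ values. Its entropy drops to $o(n)$ when $\mathbf x(0)$ is also given. Consequently,
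\begin{equation}
\Inf(\mathbf x(0);\mathbf x(T)\mid Z)\ge k\ln2-o(n).
\label{eq:retained}
\end{equation}

Let $W=\ln(2L)/(4\alpha_1)$ and $I=[u,u+W]\subseteq[0,T]$, and let $Z_I$ be the part of $Z$ in $I$. Let $B_-$ consist of $\mathbf x(0)$ and the record before $I$, and let $B_+$ consist of $\mathbf x(T)$ and the record after $I$. The left side of~\eqref{eq:retained} is at most
\[
\Inf(B_-;B_+\mid Z_I)\le\Inf(B_-;B_+)+\Inf(Z_I;B_-,B_+).
\]
By the Markov property,
\[
\Inf(B_-;B_+)\le\Inf(\mathbf x(u);\mathbf x(u+W))\le ne^{-4\alpha_1W}\ln2,
\]
which equals $n\ln2/(2L)$. Put $U^*(c,t)=\Ent(y_{c,t}\mid Y^\kappa,\be(T))$. The lower bound in~\eqref{eq:sandwich} gives
\[
\Inf(Z_I;B_-,B_+)\le\kappa\sum_c\int_I\big(\ln2-U^*(c,t)\big)\,dt.
\]
Take $T$ to be a multiple of $W$ and sum over consecutive windows. By~\eqref{eq:L}, the average $\bar U^*$ of $U^*$ satisfies
\begin{equation}
\ln2-\bar U^*\ge\frac{\ln2}{2L^2W}-o(1)=\gamma_2\alpha_1-o(1),
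\label{eq:pinned}
\end{equation}
where $\gamma_2=2\ln2/(L^2\ln(2L))$. In particular, $\aML\le(\ln2)/\gamma_2$.

To remove the conditioning on $\be(T)$, let $Z'$ be the discarded part of $Y$, a record of rate $1-\kappa$. Both bounds in~\eqref{eq:sandwich} give
\begin{align*}
(1-\kappa)mT\bar U&\le\Ent(Z'\mid Y^\kappa)\\
&\le\Ent(Z'\mid Y^\kappa,\be(T))+n\ln2\\
&\le(1-\kappa)mT\bar U^*+n\ln2.
\end{align*}
Together with~\eqref{eq:pinned}, this yields
\begin{equation}
\ln2-\bar U\ge\gamma_2\alpha_1-\frac{L}{(1-\kappa)T}-o(1).
\label{eq:large}
\end{equation}

Now set
\[
\gamma=\min\Big\{\gamma_1,\ \frac{\gamma_1\gamma_2}2,\ \frac{(\ln2-h(q))\ln2}4\Big\}.
\]
If $\alpha_1<\alpha_*$, then either~\eqref{eq:small} applies, or $\gamma_1/\ln d_v<\alpha_1<\aML$ and~\eqref{eq:large} applies. In each case the leading term is at least $2\gamma/\ln d_v$. Choosing first $T$ and then $n$ large in~\eqref{eq:Qr} proves the lemma. \hfill\IEEEQED

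\subsection{Proof of Proposition~\ref{prop:track}}
\label{app:track}
Choose $\alpha_1\in(\alpha,\alpha_*)$, and take $T$ from Lemma~\ref{lem:overlap}. The estimator simulates a ramp from $\alpha$ to $\alpha_1$ on $[0,T]$. On $[0,r]$ it adds flips to the real record. On $(r,T]$ it draws all flips, measurement times and noise itself, and computes the outcomes using $\bH\be(r)$. These operations are local. Since the added flips are known, it suffices to estimate $\mathbf F\be(t)$ in the simulated model, to which all notation now refers.

Given $Y$, draw $X'$ from the posterior independently of $X$, and let $\be'$ be its trajectory. Define
\[
O(u)=\frac1m\sum_c(-1)^{(\bH(\be(u)\oplus\be'(u)))_c}.
\]
Its mean is $m^{-1}\sum_c\E M_{\cC}(c,u)^2$. Adding flips turns the ramp into the constant rate $\alpha_1$ and cannot increase this mean. Lemma~\ref{lem:overlap} therefore gives $\E O(u)\ge\gamma/\ln d_v$ for $u\le r$ and large $n$.

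\emph{Concentration.} Fix $u$ and suppress it from the notation. We have
\[
\E O^2=\frac1{m^2}\sum_{c,c'}\E\big(\E[S_cS_{c'}\mid Y]\big)^2.
\]
Let $\hat M_c=\E[S_c\mid Y_{A_R(\cN(c))}]$. If $c$ and $c'$ are at distance greater than $4R+6$, their signs and local records depend on disjoint sets of independent variables. Then $\hat M_c$ and $\hat M_{c'}$ are independent, and the local posterior mean of $S_cS_{c'}$ is their product.

Apply Theorem~\ref{thm:marginals} with $\Lambda=\cN(c)$ and with $\Lambda=\cN(c)\cup\cN(c')$. Averaged over checks or pairs, the right side of~\eqref{eq:marginal} is $O(R^{-1/4})$, uniformly in $n$. The nearby pairs form a fraction $O_R(1/n)$ of all pairs. Thus both $\E O^2$ and $(\E O)^2$ equal
\[
\Big(\frac1m\sum_c\E\hat M_c^2\Big)^2+O(R^{-1/4})+O_R(1/n).
\]
Letting $n\to\infty$ and then $R\to\infty$ shows that the variance of $O(u)$ tends to zero. Hence $O(u)>\theta$ with probability tending to one.

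\emph{The barrier.} Divide $[0,t]$ into finitely many intervals of length at most $\delta/(4\alpha_1)$. The process $X'$ has the same law as $X$. With probability tending to one, each of them has at most $\delta n/2$ flips in every interval, and $O>\theta$ at every endpoint. On this event, $|\be\oplus\be'|_{\cS}$ starts at zero and changes by at most $\delta n$ between consecutive endpoints. At no endpoint does it lie in $[\delta n,2\delta n]$. Therefore $|\be(t)\oplus\be'(t)|_{\cS}<\delta n$.

\emph{The estimate.} Since $\cS\subseteq\ker\mathbf F$, the guess $\mathbf F\be'(t)$ has at most $\Delta\delta n+o(n)$ wrong entries in expectation. The optimal estimate does at least as well. By~\eqref{eq:rampmap}, for a sufficiently large constant $R$ and all large $n$, the $R$-local estimate has at most $2\Delta\delta n$ wrong entries in expectation. Each of its error indicators is independent of all but $O_R(1)$ others, so their sum has variance $O(n)$. Chebyshev's inequality completes the proof. \hfill\IEEEQED

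\subsection{Proof of Lemma~\ref{lem:products}}
\label{app:products}
We use the following standard comparison. A uniformly permuted string of length $N$ over $s$ symbols has the law of an i.i.d.\ string with the same symbol frequencies, conditioned on its exact composition. That composition has probability at least $(N+1)^{-s}$. A probability bound for i.i.d.\ strings therefore applies to a constant number of independently permuted strings, at the cost of a polynomial factor.

Let $\delta=w^{-1/2}$ and $\theta=w^{-1/5}$. Fix $\bff$ with $\delta n\le|\bff|_{\cS}\le2\delta n$, and put $\mathbf s=\bH_Z\bff$. For large $w$, both $|\bff|_{\cS}$ and $|\mathbf s|$ are at most $2\Delta\delta n\le an$. On the zero input, the single-shot decoder returns a stabilizer. The zero input also equals $\bH_Z\bff\oplus\mathbf s$, so~\eqref{eq:singleshot} gives $|\bff|_{\cS}\le\beta|\mathbf s|$. Hence $\sigma=|\mathbf s|/m$ satisfies
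\[
\delta/(\beta\Delta)\le\sigma\le2\Delta^2\delta\le1/2.
\]

The vector $\mathbf G\mathbf s$ is a sum of $w$ independently permuted copies of $\mathbf s$. In the i.i.d.\ comparison, its signs are independent with mean
\[
(1-2\sigma)^w\le e^{-2\sqrt w/(\beta\Delta)}\le\theta/2.
\]
By Hoeffding's inequality, their average exceeds $\theta$ with probability at most $e^{-m\theta^2/8}$. There are at most $e^{nh(2\delta)}$ relevant syndromes $\mathbf s$. Since $m\ge n/\Delta$ and $h(2\delta)=o(\theta^2)$ as $w\to\infty$, the barrier fails with probability $e^{-\Omega(n)}$ for large $w$. The Borel--Cantelli lemma completes the proof. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:gallager}}
\label{app:gallager}
Write $\ell=\ln d_c$. We apply the comparison of Appendix~\ref{app:products} to each layer. All the failure probabilities below are summable in $n$, so the Borel--Cantelli lemma applies.

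\emph{The barrier.} If $\delta\le|\bff|/n\le2\delta$, the check signs in the i.i.d.\ comparison are independent with mean at most $e^{-2\delta d_c}=\ell^{-2}$. Their average exceeds $2\ell^{-2}$ with probability at most $e^{-m/(2\ell^4)}$. For large $d_c$, a union bound over $e^{nh(2\delta)}$ vectors leaves $e^{-\Omega(n)}$.

\emph{Parallel flipping.} One step flips every bit for which more than half of the checks are unsatisfied. We claim that it reduces any error $\bff$ with $|\bff|\le3\delta n$ to weight at most $s/2$, where $s=\max\{|\bff|,n/d_c^2\}$.

Call $\prod_{u\in\cN(c)\setminus\{v\}}(-1)^{f_u}$ the vote of $c$ on $v$. A bit whose votes have positive sum is correct after the step. If the claim fails, there is therefore a set $B$ of $\lceil s/2\rceil$ bits with $\sum_cZ_c\le0$, where $Z_c$ is the sum of the votes of $c$ on members of $B$.

Fix $\bff$ and $B$, and label each bit by its membership in $\operatorname{supp}\bff$ and in $B$. Put $\nu=d_c|B|/n\le3\ln\ell$. In the i.i.d.\ comparison, the $Z_c$ are independent and
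\[
\E Z_c=\nu(1-2|\bff|/n)^{d_c-1}\ge\nu\ell^{-7}.
\]
Also $|Z_c|\le N$ for a binomial variable $N$ of mean $\nu$, and
\[
\E[N^2e^N]\le(e\nu+e^2\nu^2)e^{(e-1)\nu}\le3\nu e^{5\nu}\le3\nu\ell^{15}.
\]
With $x=\ell^{-22}/3$, Taylor's theorem gives
\[
\E e^{-xZ_c}\le1-x\nu\ell^{-7}+\tfrac32x^2\nu\ell^{15}=1-\nu\ell^{-29}/6.
\]
Hence $\Pr(\sum_cZ_c\le0)\le\exp(-d_v|B|\ell^{-29}/6)$. There are at most $(2ed_c^2)^{3|B|}$ pairs $(\bff,B)$ of given sizes. Since $d_v\ge d_c/L$ and $|B|\ge n/(2d_c^2)$, the claim fails with probability $e^{-\Omega(n)}$ for large $d_c$. A constant number of parallel steps thus leaves at most $n/d_c^2$ errors.

\emph{Sequential flipping.} Suppose that every nonempty set of $s\le\epsilon n$ variables has more than $3d_vs/4$ neighboring checks. Sipser and Spielman~\cite{ss} showed that sequential bit flipping then corrects any error of weight less than $\epsilon n/2$ in linear time. It remains to verify this condition for $\epsilon=3/d_c^2$.

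Expose the edges of a fixed $s$-set one at a time. Each reaches a previously met check with conditional probability at most $2sd_c/n$. The probability that some $s$-set has at least $d_vs/4$ such repetitions is at most
\[
\Big(\frac{en}s\Big)^s\Big(\frac{32sd_c}n\Big)^{d_vs/4}\le\Big(\frac sn\Big)^{3s}\le n^{-3}.
\]
Here we used $32sd_c/n\le(s/n)^{1/4}$, which holds for $s\le\epsilon n$ and large $d_c$. The sum over $s$ is at most $n^{-2}$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:sync}}
\label{app:sync}
Reveal all measurement errors and the flips of every round except the first. It remains to estimate one bit from exact syndromes on a tree rooted at $v$. For a variable $u$, let $M_u$ be the posterior mean of its sign given the checks below it, and let $B_u=\E\sqrt{1-M_u^2}$. Bhattacharyya coefficients multiply over conditionally independent observations, so
\[
B_u=2\sqrt{p(1-p)}\prod_c\E\Big(1-\prod_{u'}M_{u'}^2\Big)^{1/2}.
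\]
Here $c$ ranges over the children of $u$, and $u'$ over the children of $c$.

We show by induction from the leaves that $B_u^2\ge p(1-p)$. By Jensen's inequality, $\E M_{u'}^2\le1-B_{u'}^2$. The variables $M_{u'}$ are independent, so each factor in the product over $c$ is at least
\[
1-e^{-p(1-p)(d_c-1)}\ge1-\frac1{2d_v}.
\]
The product is then at least $1/2$, which completes the induction. The optimal error probability at the root is
\[
\frac{1-\E|M_v|}2\ge\frac{\E(1-M_v^2)}4\ge\frac{B_v^2}4\ge\frac{p(1-p)}4.
\]
This proves the proposition. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{poulin} D. Poulin and Y. Chung, ``On the iterative decoding of sparse quantum codes,'' \emph{Quantum Inf. Comput.}, vol.~8, 2008.
\bibitem{osd} P. Panteleev and G. Kalachev, ``Degenerate quantum LDPC codes with good finite length performance,'' \emph{Quantum}, vol.~5, 2021.
\bibitem{relay} T. M\"uller \emph{et al.}, ``Improved belief propagation is sufficient for real-time decoding of quantum memory,'' arXiv:2506.01779, 2025.
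\bibitem{source} D. Chytas, N. Raveendran, and B. Vasi\'c, ``Temporal degeneracy limits message passing decoding of QLDPC codes under repeated noisy syndrome measurements,'' arXiv:2610.31877, 2026.
\bibitem{dennis} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, ``Topological quantum memory,'' \emph{J. Math. Phys.}, vol.~43, 2002.
\bibitem{gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{burshtein} D. Burshtein and G. Miller, ``Bounds on the performance of belief propagation decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{kru} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
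\bibitem{djm} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{area} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{amenable} A. El Alaoui and A. Montanari, ``On the computational tractability of statistical estimation on amenable graphs,'' arXiv:1904.03313, 2019.
\bibitem{rvh1} P. Rebeschini and R. van Handel, ``Can local particle filters beat the curse of dimensionality?'' arXiv:1301.6585, 2013.
\bibitem{rvh2} P. Rebeschini and R. van Handel, ``Phase transitions in nonlinear filtering,'' arXiv:1401.6450, 2014.
\bibitem{gu} S. Gu, E. Tang, L. Caha, S. H. Choe, Z. He, and A. Kubica, ``Single-shot decoding of good quantum LDPC codes,'' \emph{Commun. Math. Phys.}, vol.~405, 2024, arXiv:2306.12470.
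\bibitem{mwlinear} ``Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time,'' arXiv:2612.37329, 2026.
\bibitem{universal} ``Universal local decoders for confined quantum LDPC codes,'' arXiv:2612.17305, 2026.
\bibitem{midha} S. Midha and D. A. Abanin, ``Local autonomous inference machines for quantum LDPC codes,'' arXiv:2609.38139, 2026.
\bibitem{berthusen} N. Berthusen and D. Gottesman, ``Partial syndrome measurement for hypergraph product codes,'' \emph{Quantum}, vol.~8, 2024.
\bibitem{doriguello} J. F. Doriguello, ``Decoding probabilistic syndrome measurement and the role of entropy,'' \emph{New J. Phys.}, vol.~26, 2024.
\bibitem{brown} B. J. Brown, N. H. Nickerson, and D. E. Browne, ``Fault-tolerant error correction with the gauge color code,'' \emph{Nat. Commun.}, vol.~7, 2016.
\bibitem{quintavalle} A. O. Quintavalle, M. Vasmer, J. Roffe, and E. T. Campbell, ``Single-shot error correction of three-dimensional homological product codes,'' \emph{PRX Quantum}, vol.~2, 2021.
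\bibitem{tanner} A. Leverrier and G. Z\'emor, ``Quantum Tanner codes,'' in \emph{Proc. IEEE FOCS}, 2022.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{ss} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\end{thebibliography}

\end{document}
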